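# On the sign of the correction in the exponential of a semi-infinite Toeplitz matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $a$ be a bounded real valued function on the unit circle, let $T(a)$ be the semi-infinite Toeplitz matrix with symbol $a$, and write $\exp(tT(a))=T(\exp(ta))+F(t)$ for real $t$. Jensen's inequality suggests that the correction $F(t)$ should be negative semidefinite, but the exponential is not operator convex. We prove that $F(t)\le0$ for all $t$ in a two-sided neighborhood of $0$ if and only if $a^2=\phi a+\psi$, where $\phi,\psi$ belong to the Hardy space $H^2$ and $\operatorname{Im}\phi$ is bounded. The inequality holds for all real $t$ exactly when $a$ takes at most two values. If $a$ is rational and nonconstant, then $F(t)$ is indefinite for every $t\ne0$. Nevertheless, the symbols satisfying the quadratic condition are dense among the real symbols with $\sum_k|ka_k|<\infty$.

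## 1. The problem and its motivation

Let $a(z)=\sum_{k\in\mathbb Z}a_kz^k$ be essentially bounded on the unit circle $\mathbb T$, and let $T(a)=(a_{j-i})_{i,j\ge1}$. Bini and Meini [6] showed that if $\sum_k|ka_k|<\infty$, then $\exp(T(a))$ is quasi-Toeplitz: it differs from $T(\exp(a))$ by a correction with absolutely summable entries. This decomposition has been extended to other analytic functions [4] and implemented in a toolbox [5]. For continuous real $a$ and continuous $f$, the difference $f(T(a))-T(f(a))$ is compact [3, Theorem 6].

These results concern the size of the correction. Here we ask about its sign. Assume that $a$ is real, so that
$$F(t)=\exp(tT(a))-T(\exp(ta)),\qquad t\in\mathbb R,$$
is Hermitian. For which symbols does the inequality
$$\exp(tT(a))\le T(\exp(ta))\tag{1.1}$$
hold in the semidefinite ordering?

There is good reason to expect (1.1). The matrix $T(a)$ is a compression of the multiplication by $a$, so (1.1) is a form of Jensen's inequality. Moreover, the first Taylor term of $F(t)$, namely $\frac{t^2}2(T(a)^2-T(a^2))$, is always negative semidefinite. When (1.1) holds, the easily computed Toeplitz part bounds every quadratic form of the exponential, and the correction can be stored as $-WW^*$ with a single factor.

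The general theory does not settle the question. Jensen's inequality holds for all compressions exactly when the function is operator convex [10], [11], and the exponential is not operator convex on any interval. For functions which are merely convex, there are versions for traces [2] and versions up to unitary conjugation [7]. None of these decides the inequality for a given compression.

The closest results on Toeplitz operators appear to be Cowen's characterization of hyponormality [9] and Lotto's theorem on range inclusion of Hankel operators [15]. Both compare two Hankel operators, whereas (1.1) involves infinitely many of them. To our knowledge, the sign of $F(t)$ has not been studied before.

### 1.1. New results

The answer depends on an algebraic property of the symbol. For real $a\in L^\infty(\mathbb T)$, we prove that (1.1) holds for all sufficiently small $t$ of both signs if and only if
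$$a^2=\phi a+\psi,\qquad \phi,\psi\in H^2,\qquad \operatorname{Im}\phi\in L^\infty.\tag{1.2}$$
If $a$ is nonconstant, then $\phi$ is unique, and the largest $t_*$ such that (1.1) holds for $|t|<t_*$ satisfies
$$\frac1{20(\|a\|_\infty+\|\operatorname{Im}\phi\|_\infty)}\le t_*\le\frac{2\pi}{\|\operatorname{Im}\phi\|_\infty}.\tag{1.3}$$
We deduce that (1.1) holds for all real $t$ exactly when $a$ takes at most two values.

For a single value of $t$ we obtain necessary conditions only. They suffice to show that $F(t)$ is indefinite, for every $t\neq0$, whenever the real symbol $a$ is rational and nonconstant. This covers all the Hermitian banded Toeplitz matrices which are not diagonal. On the other hand, every real Laurent polynomial is a limit of real analytic symbols satisfying (1.2). Thus both behaviors are dense among the real symbols of the class studied in [6].

Section 2 collects the tools from Hardy spaces. In Section 3 we compute the quadratic form of $F(t)$ and prove that (1.2) is sufficient. In Section 4 we show that (1.1) forces the graph of $a$ to lie on the boundary of an analytic curve. Section 5 derives the characterization from the geometry of this curve. Examples are given in Section 6, and Section 7 lists what remains open.

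## 2. Preliminaries

Throughout, $a\in L^\infty(\mathbb T)$ is real and $\alpha=\|a\|_\infty$. We write $\mathbb D$ for the open unit disc, $m$ for the normalized Lebesgue measure on $\mathbb T$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(m)$. Identities on $\mathbb T$ are meant almost everywhere.

Let $P$ be the orthogonal projection onto $H^2$, and set $Q=I-P$ and $H^2_-=QL^2$. For $x\in H^2$ and $b\in L^\infty$ define
$$Tx=P(ax),\qquad \Gamma_bx=Q(bx).$$
The matrix of $T$ in the basis $1,z,z^2,\dots$ is the transpose of $T(a)$. Transposition commutes with the exponential and preserves semidefiniteness. We therefore regard $F(t)$ as the operator $e^{tT}-Pe^{ta}P$ on $H^2$.

We use the following classical facts [13], [16].

- **(A)** $P$ and $Q$ are bounded on $L^p$ for $1<p<\infty$ (M. Riesz). If $\phi\in H^2$ and $|\operatorname{Im}\phi|\le M$, then $\phi\in H^p$ for all finite $p$, and $e^{\sigma\phi}\in H^p$ for real $\sigma$ with $p|\sigma|M<\pi/2$ (Zygmund).
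- **(B)** Let a function be bounded and holomorphic in a Jordan domain with rectifiable boundary. If it tends to $0$ along some path at each point of a boundary set of positive length, then it vanishes identically (F. and M. Riesz, Lindelöf).
- **(C)** A continuous function on $\mathbb D$ which is holomorphic off its zero set is holomorphic (Radó).

The next lemma is a version, for a sequence of Hankel operators, of the lifting argument used in [9], [15].

**Lemma 2.1.** *Let $b\in L^\infty$, and let $\gamma_k\ge0$ satisfy $\sum_{k\ge0}\gamma_kr^k<\infty$ for every $r>0$. Assume that*
$$\|\Gamma_bx\|\le\sum_{k\ge0}\gamma_k\|\Gamma_{a^{k+1}}x\|,\qquad x\in H^2.$$
*Then $b=g+\sum_{k\ge0}g_ka^{k+1}$, where $g,g_k\in H^\infty$ and $\|g_k\|_\infty\le2^{k+1}\gamma_k$.*

*Proof.* Set $b_k=2^{k+1}\gamma_ka^{k+1}$. By the Cauchy–Schwarz inequality, the map $(\Gamma_{b_k}x)_k\mapsto\Gamma_bx$ extends to a contraction $Y$ on a closed subspace $\mathcal N$ of $H^2_-\otimes\ell^2$.

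The backward shift $Sf=Q(zf)$ on $H^2_-$ satisfies $S\Gamma_cx=\Gamma_c(zx)$ for every $c\in L^\infty$. Hence $\mathcal N$ is invariant under the coisometry $S\otimes I$, and $Y(S\otimes I)=SY$ on $\mathcal N$. By the commutant lifting theorem [17], $Y$ extends to a contraction satisfying the same identity on the whole space.

The adjoint of this extension commutes with multiplication by $\bar z$. It is therefore the multiplication by a column $(\bar h_k)_k$, with $h_k\in H^\infty$ and $\sum_k|h_k|^2\le1$. Thus $\Gamma_bx=Q(\sum_kh_kb_kx)$. The choice $x=1$ gives $b-\sum_kh_kb_k\in H^\infty$. ∎

**Lemma 2.2.** *Let $b\in H^\infty$ have its boundary values in a compact set $K$ with connected complement. If $a=f(b)$ with $f$ holomorphic near $K$, then $a$ is constant.*

*Proof.* By Runge's theorem, $a$ is a uniform limit of polynomials in $b$. Hence $a$ is a real function in $H^\infty$. ∎

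## 3. The quadratic form of the correction

With each $x\in H^2$ we associate the two sequences
$$\xi_k=\Gamma_aT^kx,\qquad\eta_k=\Gamma_{a^{k+1}}x,\qquad k\ge0.$$
The first one describes $F(t)$, while the second one is suited to Lemma 2.1. Since $aT^jx=T^{j+1}x+\xi_j$, induction gives
$$a^nx=T^nx+\sum_{j=0}^{n-1}a^{n-1-j}\xi_j,\qquad \eta_k=\sum_{j=0}^kQ(a^{k-j}\xi_j).\tag{3.1}$$

The second formula is a unit triangular system. It defines a linear bijection $\xi\leftrightarrow\eta$ between arbitrary sequences in $H^2_-$, whether or not they come from a vector $x$. Put $N_t(\xi)=\sum_k\frac{|t|^k}{k!}\|\xi_k\|$. Another induction shows that
$$\|\xi_k\|\le\sum_{j=0}^k(2\alpha)^{k-j}\|\eta_j\|,\qquad\text{so that}\qquad N_t(\xi)\le e^{2\alpha|t|}N_t(\eta).\tag{3.2}$$

On the sequences with $N_t(\xi)<\infty$ consider the Hermitian form
$$q_t(\xi,\xi')=\sum_{i,j,k\ge0}\frac{t^{i+j+k}}{(i+j+k+2)!}\langle a^k\xi_j,\xi_i'\rangle,\qquad |q_t(\xi,\xi')|\le\tfrac12e^{\alpha|t|}N_t(\xi)N_t(\xi').\tag{3.3}$$
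We write $q_t(\xi)=q_t(\xi,\xi)$.

**Theorem 3.1.** *For $x\in H^2$ we have $\langle F(t)x,x\rangle=-t^2q_t(\xi)$.*

*Proof.* Apply (3.1) twice and use $\xi_j\perp H^2$. This gives
$$\langle a^nx-T^nx,x\rangle=\sum_{j=0}^{n-1}\langle\xi_j,a^{n-1-j}x\rangle=\sum_{i+j+k=n-2}\langle a^k\xi_j,\xi_i\rangle.\tag{3.4}$$
Multiply by $t^n/n!$ and sum over $n$. ∎

Let $\mathcal S=\{s_1,s_2\ge0:\ s_1+s_2\le1\}$ and $\widehat\xi(s)=\sum_ks^k\xi_k/k!$. The integral of $s_1^is_2^j(1-s_1-s_2)^k$ over $\mathcal S$ equals $i!\,j!\,k!/(i+j+k+2)!$. Therefore
$$q_t(\xi)=\iint_{\mathcal S}\big\langle e^{t(1-s_1-s_2)a}\widehat\xi(ts_2),\widehat\xi(ts_1)\big\rangle\,ds_1ds_2.\tag{3.5}$$
In particular, for a geometric sequence with $f\in H^2_-$ and $\lambda\in\mathbb C$,
$$q_t\big((\lambda^kf)_k\big)=\int_{\mathbb T}|f|^2e^{ta}\kappa\big(t(\lambda-a)\big)\,dm,\qquad\kappa(w)=\iint_{\mathcal S}e^{s_1\bar w+s_2w}\,ds_1ds_2.\tag{3.6}$$
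The number $\kappa(w)$ is the divided difference of $(e^w-1)/w$ at $w$ and $\bar w$. Hence
$$\kappa(w)=\frac{1-e^{\operatorname{Re}w}}{|w|^2}\qquad\text{if }\operatorname{Im}w=\pm2\pi.\tag{3.7}$$

We first check that the reverse of (1.1) holds only in trivial cases.

**Theorem 3.2.** *If $a$ is nonconstant and $t\ne0$, then $\langle F(t)1,1\rangle<0$.*

*Proof.* Adding a constant to $ta$ multiplies the correction by a positive number, so we may assume $t=1$ and $a\ge0$. Let $\mu_n=\langle T^n1,1\rangle$ and $p_n=\int a^n\,dm$. For small real $s$, the Wiener–Hopf factorization of $1-sa$ gives
$$\langle(I-sT)^{-1}1,1\rangle=\exp\Big(-\int\log(1-sa)\,dm\Big).$$
Differentiating in $s$ yields $n\mu_n=\sum_{k=1}^np_k\mu_{n-k}$. By Hölder's inequality $p_kp_{n-k}\le p_n$, so $\mu_n\le p_n$ by induction. Finally, $\mu_2=(p_1^2+p_2)/2<p_2$. ∎

We now prove that (1.2) is sufficient. The weighted estimate at the start of the proof is due to Helson and Szegő [12].

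**Theorem 3.3.** *Assume (1.2) and let $M=\|\operatorname{Im}\phi\|_\infty$. Then $F(t)\le0$ whenever $20(\alpha+M)|t|\le1$.*

*Proof.* Write $\phi=u+iv$ and $\|f\|_\sigma=\|e^{\sigma u}f\|$, where $|\sigma|M\le1/4$. By (A), $e^{\sigma\phi}\in H^4$. For a trigonometric polynomial $f$ we have $\int Pf\,\overline{Qf}\,e^{2\sigma\phi}dm=0$. Since $|e^{2\sigma\phi}-e^{2\sigma u}|\le\frac12e^{2\sigma u}$, it follows that
$$\Big|\int Pf\,\overline{Qf}\,e^{2\sigma u}dm\Big|\le\tfrac12\|Pf\|_\sigma\|Qf\|_\sigma.$$
This implies $\|Qf\|_\sigma\le2\|f\|_\sigma$. By density, the bound holds for all $f\in L^4$.

It is enough to prove $q_t(\xi)\ge0$ when $x$ is a polynomial. In this case, by (A), $\widehat\xi(s)=\Gamma_ae^{sT}x$ is an entire function with values in $L^p$ for every finite $p$. If $h$ belongs to $H^p$ for every finite $p$, then (1.2) gives $Q(a^2h)=Q(\phi\,\Gamma_ah)$. Together with (3.1), this yields
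$$\Gamma_aTh=Q\big((\phi-a)\Gamma_ah\big).\tag{3.8}$$
For $f=\Gamma_ah$ we have $Q(\bar\phi f)=\bar\phi f$. Hence (3.8) becomes
$$\widehat\xi{}'=u\widehat\xi+L\widehat\xi,\qquad Lf=-ivf+2iQ(vf)-Q(af).$$
Moreover, $\|Lf\|_\sigma\le\nu\|f\|_\sigma$ with $\nu=5M+2\alpha$.

Fix $(s_1,s_2)\in\mathcal S$, and set $\sigma=t(s_1+s_2)/2$ and $g(s)=e^{(\sigma-s)u}\widehat\xi(s)$ for $s$ between $0$ and $t$. Then $|\sigma-s|M\le1/20$, and $g$ is differentiable in $L^2$ with $g'=e^{(\sigma-s)u}L\widehat\xi$. Thus $\|g'\|\le\nu\|g\|$, and Gronwall's inequality gives
$$\|g(s)-g(0)\|\le(e^{\nu|t|}-1)\|g(0)\|.$$

Since $(\sigma-ts_1)+(\sigma-ts_2)=0$, the integrand of (3.5) does not change when $\widehat\xi$ is replaced by $g$. Its real part is therefore at least
$$\big(e^{-\alpha|t|}-e^{\alpha|t|}(e^{2\nu|t|}-1)\big)\|g(0)\|^2.$$
This is nonnegative because $\alpha|t|\le1/20$ and $2\nu|t|\le1/2$. ∎

## 4. Analytic relations satisfied by the symbol

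Call a *relation* any function $R(z,y)=\sum_{k\ge0}g_k(z)y^k$ on $\mathbb D\times\mathbb C$ such that $g_k\in H^\infty$, $\sum_k\|g_k\|_\infty r^k<\infty$ for all $r>0$, and
$$R(\zeta,a(\zeta))=0\qquad\text{for almost every }\zeta\in\mathbb T.$$

We produce relations from directions on which $q_t$ is negative. By (3.3), for $c>0$,
$$q_t(\omega+\rho)\ge0,\quad q_t(\omega)\le-cN_t(\omega)^2\qquad\Longrightarrow\qquad N_t(\omega)\le CN_t(\rho),\tag{4.1}$$
where $C$ depends only on $c$ and on an upper bound for $\alpha|t|$.

**Lemma 4.1.** *Let $t\ne0$ and $F(t)\le0$. If $|t\operatorname{Im}\lambda|=2\pi$ and $t\operatorname{Re}\lambda>|t|\alpha$, then there is a relation with $R(z,\lambda)=1$ for all $z\in\mathbb D$.*

*Proof.* In this proof the constants do not depend on $x\in H^2$. Let $x'=(T-\lambda)^{-1}x$ and $f=\Gamma_ax'$. The sequence $\xi'$ of $x'$ satisfies $\xi'_{k+1}-\lambda\xi'_k=\xi_k$. Hence $\xi'=\omega+\rho$, where
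$$\omega_k=\lambda^kf,\qquad\rho_k=\sum_{j<k}\lambda^{k-1-j}\xi_j,\qquad N_t(\rho)\le|t|e^{|t\lambda|}N_t(\xi).$$
By (3.6) and (3.7), $q_t(\omega)\le-c\|f\|^2$ with $c>0$. Since $q_t(\xi')\ge0$, formulas (4.1) and (3.2) give $\|f\|\le CN_t(\eta)$.

From $(a-\lambda)x'=x+f$ we obtain $\Gamma_{1/(a-\lambda)}x=-Q\big(f/(a-\lambda)\big)$. Therefore $\|\Gamma_{1/(a-\lambda)}x\|\le C'N_t(\eta)$. Lemma 2.1 yields $(a-\lambda)^{-1}=g+\sum_kg_ka^{k+1}$, and we may take
$$R(z,y)=1-(y-\lambda)\Big(g(z)+\sum_kg_k(z)y^{k+1}\Big).\qquad∎$$

The second negative direction comes from the inequality $\frac1{2!}\cdot\frac1{4!}<\big(\frac1{3!}\big)^2$. This is the obstruction to matrix convexity of order two for the exponential, in the sense of Kraus [14].

**Lemma 4.2.** *There is an absolute constant $c_0>0$ with the following property. If $t\ne0$, $\alpha|t|\le c_0$ and $F(t)\le0$, then there is a relation $R$ such that, for every $z\in\mathbb D$, the function $R(z,\cdot)$ has at most two zeros in $|y|\le c_0/|t|$, counted with multiplicity.*

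*Proof.* Put $\tau=|t|$. All the constants below are absolute. The sequence of the vector $x-\frac t3Tx$ is $(\xi_k-\frac t3\xi_{k+1})_k=\omega+\rho$, where $\omega=(-\frac t3\xi_1,\xi_1,0,0,\dots)$. We have
$$N_t(\omega)=\tfrac43\tau\|\xi_1\|,\qquad N_t(\rho)\le\|\xi_0\|+\sum_{k\ge2}\frac{(2\tau)^k}{k!}\|\xi_k\|.$$
The terms with $k=0$ in the series (3.3) for $q_t(\omega)$ add up to
$$\Big(\frac1{18}-\frac19+\frac1{24}\Big)\tau^2\|\xi_1\|^2=-\frac{\tau^2}{72}\|\xi_1\|^2.$$
The remaining terms have total modulus at most $\frac12(e^{\alpha\tau}-1)N_t(\omega)^2$. For small $\alpha\tau$, (4.1) thus gives $\tau\|\xi_1\|\le CN_t(\rho)$.

Now insert the first bound of (3.2), together with $\|\eta_1\|\le\|\xi_1\|+\alpha\|\eta_0\|$. On the right-hand side, $\|\eta_1\|$ occurs with a coefficient at most $2C\tau(e^{4\alpha\tau}-1)$. For small $\alpha\tau$ this term can be absorbed on the left, and we obtain
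$$\tau\|\eta_1\|\le C'\Big(\|\eta_0\|+\sum_{k\ge2}\frac{(2\tau)^k}{k!}\|\eta_k\|\Big).$$

Lemma 2.1, with $b=a^2$ and $\gamma_1=0$, provides the relation
$$R=y^2-g-g_0y-\sum_{k\ge2}g_ky^{k+1},\qquad\|g_k\|_\infty\le2C'\,\frac{4^k\tau^{k-1}}{k!}\quad(k\ge2).$$
If $c_0$ is small enough, then $|\partial_y^2R-2|\le1$ for $\tau|y|\le c_0$. A second divided difference of $R(z,\cdot)$ at points of this disc is an average of $\frac12\partial_y^2R$, so it cannot vanish. Hence the disc does not contain three zeros. ∎

For the next two lemmas, assume that $F(t)\le0$ for some $t\ne0$. By Lemma 4.1 we may fix a nonreal $\lambda$ and a relation $R_0$ with $R_0(z,\lambda)=1$.

The zero set of $R_0$ in $\mathbb D\times\mathbb C$ is a locally finite union of irreducible analytic curves, none of the form $\{z\}\times\mathbb C$. Let $V$ be the union of those curves on which *every* relation vanishes. This set is closed. Put $V(z)=\{y:(z,y)\in V\}$.

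Near each of its points, $V$ is the zero set of a Weierstrass polynomial in $y$ without multiple factors, and this polynomial divides every relation [8]. We count the points of $V(z)$ with their multiplicities as roots of these polynomials, and denote their total number by $n(z)$. Then $n(z)$ is lower semicontinuous. For every relation $R$, the function $R(z,\cdot)$ vanishes on $V(z)$ with at least these multiplicities.

**Lemma 4.3.** *For almost every $\zeta\in\mathbb T$ we have $\operatorname{dist}(a(\zeta),V(r\zeta))\to0$ as $r\to1$.*

*Proof.* The relations form a Fréchet space. By Baire's theorem, there is a relation $R_1$ which does not vanish identically on any of the countably many components of $\{R_0=0\}$ not contained in $V$.

For almost every $\zeta$ and for $j=0,1$, the functions $R_j(z,\cdot)$ converge locally uniformly to $R_j(\zeta,\cdot)$ as $z\to\zeta$ nontangentially. Since $R_0(\zeta,\lambda)=1$, the zero $a(\zeta)$ of $R_0(\zeta,\cdot)$ is isolated. Let
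$$\Lambda_r(\zeta)=\{\varrho e^{i\theta}\zeta:\ r<\varrho<1,\ |\theta|<1-\varrho\}.$$
We can choose an open disc $D$ with rational center and radius, and rational numbers $\delta>0$ and $r\in(\frac12,1)$, such that

- $a(\zeta)\in D$ is the only zero of $R_0(\zeta,\cdot)$ in $\overline D$;
- $|R_0|\ge\delta$ on $\Lambda_r(\zeta)\times\partial D$.

Up to a null set, $\mathbb T$ is thus a countable union of closed sets $K$ of positive measure, on each of which $D,\delta,r$ are fixed, and each of which lies in an arc shorter than $1-r$. Fix one such $K$. The set $G=\bigcup_{\zeta\in K}\Lambda_r(\zeta)$ is a Jordan domain with rectifiable boundary.

For $z\in G$, the function $R_0(z,\cdot)$ has a constant positive number of zeros $y_j(z)$ in $D$. All of them tend to $a(\zeta)$ as $z\to\zeta\in K$ radially. The product $\prod_jR_1(z,y_j(z))$ is bounded and holomorphic in $G$, and it has radial limit $0$ on $K$. By (B) it vanishes identically.

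On the components of $\{R_0=0\}$ not contained in $V$, the function $R_1$ has only countably many zeros. Hence $V(z)$ meets $D$ for all but countably many $z\in G$. Since $V$ is closed, it does so for all $z\in G$. The points of $V(z)\cap D$ are among the $y_j(z)$, and the claim follows. ∎

The next proof combines symmetric functions with Radó's theorem, a device familiar from the study of analytic structure in polynomial hulls [1].

**Lemma 4.4.** *Assume that $n=\sup_zn(z)$ is finite. Then $n(z)=n$ outside a discrete set $Z\subset\mathbb D$, and the sets $V(z)$ are unbounded as $z$ approaches a point of $Z$. Moreover, $(a-\lambda)^{-1}$ is a root of a monic polynomial of degree $n$ with coefficients in $H^\infty$ and with constant term not identically zero. If $a$ is nonconstant, then $n\ge2$.*

*Proof.* Lemma 4.3 gives $n\ge1$. The set $U=\{z:n(z)=n\}$ is open. On $U$, the symmetric functions of the points $y_1,\dots,y_n$ of $V(z)$ are holomorphic.

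Suppose that $z_k\in U$ tends to $z_0\in\mathbb D$ and that the sets $V(z_k)$ are uniformly bounded. Along a subsequence, they converge to $n$ points of $V(z_0)$, counted with multiplicity, so $z_0\in U$. Consequently, $\max_j|y_j|\to\infty$ at the boundary points of $U$ in $\mathbb D$.

Since $R_0(z,\lambda)=1$ and $\partial_yR_0$ is bounded for $y$ near $\lambda$, the numbers $w_j=(y_j-\lambda)^{-1}$ are uniformly bounded. The function equal to $w_1\cdots w_n$ on $U$ and to $0$ elsewhere is therefore continuous. By (C) it is holomorphic, so $Z=\mathbb D\setminus U$ is discrete.

The coefficients of $\prod_j(w-w_j)$ extend to functions in $H^\infty$. By Lemma 4.3, $(a-\lambda)^{-1}$ is a root of this polynomial on $\mathbb T$.

If $n=1$, then $b=(a-\lambda)^{-1}$ belongs to $H^\infty$ and has its boundary values in a circular arc not containing $0$. Lemma 2.2 shows that $a=\lambda+1/b$ is constant. ∎

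These lemmas lead to the main result of this section.

**Theorem 4.5.** *Let $a\in L^\infty$ be real and nonconstant.*

1. *If $a$ is a quotient of two $H^\infty$ functions, in particular if $a$ is rational, then $F(t)$ is indefinite for every real $t\ne0$.*
2. *If $F(t_k)\le0$ for a sequence of nonzero numbers $t_k\to0$, then $\sup_zn(z)=2$, and $g_2a^2+g_1a+g_0=0$ for some $g_0,g_1,g_2\in H^\infty$ with $g_2\not\equiv0$.*

*Proof.* For part 1, Theorem 3.2 excludes $F(t)\ge0$. Suppose that $F(t)\le0$ and $a=h_1/h_2$. Then $h_2y-h_1$ is a relation, so $n(z)\le1$ wherever $h_2(z)\ne0$. By lower semicontinuity $n(z)\le1$ everywhere, which contradicts Lemma 4.4.

For part 2, any three points of $V(z)$ would lie in the disc $|y|\le c_0/|t_k|$ for large $k$. Lemma 4.2 therefore gives $n(z)\le2$. Now apply Lemma 4.4 and multiply the resulting equation by $(a-\lambda)^2$. ∎

## 5. The characterization

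In the next two lemmas, $a$ is nonconstant and $F(t)\le0$ for $|t|\le t_0$, where $t_0>0$. We set $M_0=2\pi/t_0$.

**Lemma 5.1.** *For every $z\in\mathbb D$, the set $V(z)$ consists of two points $y_1,y_2$, counted with multiplicity. The functions $\phi=y_1+y_2$ and $\psi=-y_1y_2$ satisfy $\phi\in H^4$, $\psi\in H^2$ and $a^2=\phi a+\psi$.*

*Proof.* By Theorem 4.5 and Lemma 4.4, $V(z)$ has two points for $z\notin Z$. If $|\operatorname{Im}y|\ge M_0$ and $|\operatorname{Re}y|>\alpha$, then Lemma 4.1 applies to the point $y$ with $t=2\pi\operatorname{sign}(\operatorname{Re}y)/|\operatorname{Im}y|$. Hence such a point belongs to no $V(z)$.

With $\mu=\max(\alpha,M_0)$, every $y\in V(z)$ therefore satisfies
$$\operatorname{Re}(y^4)=|y|^4-8(\operatorname{Re}y)^2(\operatorname{Im}y)^2\ge|y|^4-8\mu^2|y|^2\ge\tfrac12|y|^4-32\mu^4.$$
It follows that
$$|y_1|^4+|y_2|^4\le2\operatorname{Re}(y_1^4+y_2^4)+128\mu^4.\tag{5.1}$$

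The holomorphic function $y_1^4+y_2^4$ has real part bounded below, so its singularities on $Z$ are removable. By (5.1), the points $y_j$ are locally bounded, and $Z$ is empty by Lemma 4.4. Moreover, (5.1) provides harmonic majorants for $|\phi|^4$ and $|\psi|^2$. The equation for $a$ follows from Lemma 4.3. ∎

The two roots of $y^2-\phi y-\psi$ on the circle are $a$ and $\phi-a$. We now restrict their difference $d=\phi-2a$.

**Lemma 5.2.** *For almost every $\zeta\in\mathbb T$ we have $\kappa(td(\zeta))\ge0$ for all $0<|t|\le t_0$.*

*Proof.* Fix $t$. For $z\in\mathbb D$ let
$$f_z(\zeta)=\frac{\sqrt{1-|z|^2}}{\zeta-z},\qquad c_k(z)=\sum_{i+j=k}y_1^iy_2^j,\qquad\eta^z=(c_k(z)f_z)_k.$$
Here $f_z$ is a unit vector in $H^2_-$, and $|f_z|^2$ is the Poisson kernel.

We claim that $\eta^z$ is a limit of sequences $(\Gamma_{a^{k+1}}x)_k$ in the Hilbert norm $(\sum_k\gamma_k^2\|\eta_k\|^2)^{1/2}$, where $\gamma_k=(2|t|)^k/k!$. A continuous linear functional for this norm has the form
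$$\eta\mapsto\sum_k\int\zeta g_k\eta_k\,dm,\qquad g_k\in H^2,\quad\sum_k\gamma_k^{-2}\|g_k\|^2<\infty.$$
If it annihilates all those sequences, then $g=\sum_kg_ka^{k+1}$ belongs to $H^2$. Let $o$ be an outer function with
$$|o|^{-1}=1+|g|+\Big(\sum_k\gamma_k^{-2}|g_k|^2\Big)^{1/2}.$$
Then $o\cdot(\sum_kg_ky^{k+1}-g)$ is a relation. Its divided difference at $y_1,y_2$ vanishes, so $\sum_kg_k(z)c_k(z)=0$. By Cauchy's formula, the functional annihilates $\eta^z$. This proves the claim.

The Hilbert norm dominates a multiple of $N_t$. By Theorem 3.1, (3.2) and (3.3), the sequence $\xi^z$ corresponding to $\eta^z$ satisfies $q_t(\xi^z)\ge0$.

Now let $z\to\zeta_0$ radially, where $\zeta_0$ is a Lebesgue point of $a$ at which $\phi,\psi$ have radial limits satisfying the quadratic equation. These conditions hold almost everywhere and do not involve $t$. Put $p=a(\zeta_0)$ and $p'=\phi(\zeta_0)-p$. Then
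$$\|(a-p)f_z\|\to0,\qquad c_k(z)\to\sum_{j=0}^kp^{k-j}(p')^j.$$

Let $\tilde\eta^z$ correspond, through (3.1), to the geometric sequence $\tilde\xi^z=((p')^kf_z)_k$. The two limits show that $\|\tilde\eta^z_k-\eta^z_k\|\to0$ for each $k$, and these norms are bounded by $C^{k+1}$. Hence $N_t(\tilde\xi^z-\xi^z)\to0$, by dominated convergence and (3.2). Using (3.3) and (3.6), we obtain
$$0\le\lim q_t(\tilde\xi^z)=e^{tp}\kappa\big(t(p'-p)\big).\qquad∎$$

We are now ready to prove the characterization.

**Theorem 5.3.** *For real $a\in L^\infty$, the following conditions are equivalent.*

1. *There is $t_0>0$ such that $\exp(tT(a))\le T(\exp(ta))$ for all $t\in[-t_0,t_0]$.*
2. *There are $\phi,\psi\in H^2$ such that $a^2=\phi a+\psi$ and $\operatorname{Im}\phi\in L^\infty$.*

*If these conditions hold and $a$ is nonconstant, then $\phi$ and $\psi$ are unique, and the supremum $t_*$ of the admissible $t_0$ satisfies (1.3).*

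*Proof.* Both conditions are trivial for constant $a$, so let $a$ be nonconstant. Theorem 3.3 shows that condition 2 implies condition 1, with the lower bound in (1.3). Two distinct pairs $(\phi,\psi)$ would express $a$ as a quotient of $H^2$ functions, and hence of $H^\infty$ functions. This is incompatible with condition 1, by Theorem 4.5.

Assume condition 1. It remains to prove that the function $\phi$ of Lemma 5.1 satisfies $|\operatorname{Im}\phi|=|\operatorname{Im}d|\le M_0$. At almost every point where $|\operatorname{Im}d|\ge M_0$, we may apply Lemma 5.2 with both values $t=\pm2\pi/\operatorname{Im}d$. By (3.7), this forces $\operatorname{Re}d=0$. Thus $\chi(d^2)=0$ on $\mathbb T$, where $\chi$ is defined on $\mathbb C$ by
$$\chi(w^2)=|\operatorname{Re}w|\,\max(|\operatorname{Im}w|-M_0,0).$$
The function $\chi$ is continuous, nonnegative, and harmonic where it is positive. It is therefore subharmonic. Also, $\chi(w)\le|w|$.

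On the circle, $d^2$ equals the discriminant $\Delta=\phi^2+4\psi\in H^2$. The nonnegative subharmonic function $\chi\circ\Delta$ has radial limit $0$ almost everywhere, and it is dominated by the integrable radial maximal function of $\Delta$. Hence it vanishes on $\mathbb D$. This means that
$$\Delta(\mathbb D)\subset\Pi\cup(-\infty,0),\qquad\Pi=\{w^2:|\operatorname{Im}w|\le M_0\}.$$

The set $\Pi$ is closed. By the open mapping theorem, either $\Delta(\mathbb D)\subset\Pi$, or $\Delta$ is a constant $-c^2$ with $c>0$. The first case gives $|\operatorname{Im}d|\le M_0$ on $\mathbb T$, as required.

In the second case, $\phi=2a\pm ic$ at almost every point. Then $\phi\in H^\infty$ has its boundary values in two disjoint segments, on which $a=(\phi\mp ic)/2$. Lemma 2.2 would make $a$ constant, so this case does not occur. ∎

**Corollary 5.4.** *For real $a\in L^\infty$, inequality (1.1) holds for all real $t$ if and only if $a$ takes at most two values, up to a null set.*

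*Proof.* If $a$ is nonconstant and $t_*=\infty$, then (1.3) gives $\operatorname{Im}\phi=0$. Hence $\phi$ and $\psi=a^2-\phi a$ are real functions in $H^2$, that is, constants. So $a$ takes two values.

Conversely, let $a$ take its values in $\{c_1,c_2\}$, with $c_1<c_2$. Let $\ell$ be the affine function interpolating $e^{ty}$ at these points. Then $T(e^{ta})=\ell(T(a))$. The spectrum of $T(a)$ lies in $[c_1,c_2]$, where $e^{ty}\le\ell(y)$. ∎

## 6. Examples

For the tridiagonal symbol $a=z+z^{-1}$, Theorem 3.1 shows that the leading $2\times2$ block of $-F(t)$ has diagonal entries asymptotic to $t^2/2$ and $t^4/24$ as $t\to0$. Its off-diagonal entries are asymptotic to $t^3/6$. The determinant is therefore negative for small $t\ne0$, in agreement with Theorem 4.5.

One might suspect that no smooth nonconstant symbol satisfies (1.2). In fact, a small change of variable on the circle turns any real Laurent polynomial into such a symbol.

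**Theorem 6.1.** *Consider the Banach space of real symbols with norm $\sum_k(1+|k|)|a_k|$.*

1. *The real analytic symbols for which (1.1) holds in a neighborhood of $t=0$ are dense.*
2. *The symbols for which $F(t)$ is indefinite for every $t\neq0$ form a residual set.*

*Proof.* For $0<r<1/3$ let
$$\beta_r(w)=\frac{w^2-r}{w(1-rw^2)}.$$
This function maps $\mathbb T$ to itself with degree one. The derivative of its argument is at least $2\frac{1-r}{1+r}-1>0$, so it is an analytic diffeomorphism of $\mathbb T$. Given a Laurent polynomial $p$ which is real on $\mathbb T$, define the symbol $a^{(r)}$ by
$$a^{(r)}(\beta_r(w))=p(w),\qquad|w|=1.$$

By Rouché's theorem, for $z\in\mathbb D$ the equation $w^2-r=zw(1-rw^2)$ has exactly two roots $w_1,w_2$ in $\mathbb D$. The equation also gives $|w_j|\ge r/3$. Hence
$$\phi=p(w_1)+p(w_2),\qquad\psi=-p(w_1)p(w_2)$$
belong to $H^\infty$.

Near a point $w\in\mathbb T$, the map $\beta_r$ is conformal and preserves the inner side of the circle. Therefore one of the roots $w_j$ tends to $w$ as $z\to\beta_r(w)$, and $a^{(r)}$ satisfies (1.2). As $r\to0$ we have $a^{(r)}\to p$ in $C^2(\mathbb T)$, and hence in the given norm. This proves part 1.

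For each integer $N\geq1$, the symbols such that $F(t)\le0$ for some $t$ with $1/N\le|t|\le N$ form a closed set. By Theorem 4.5 this set contains no nonconstant Laurent polynomial, so it is nowhere dense. Part 2 now follows from Theorem 3.2. ∎

For instance, $p=w+w^{-1}$ gives $\alpha=2$ and $\|\phi\|_\infty\le2+6/r$. The symbols $a^{(r)}$ converge to the tridiagonal symbol, and (1.1) holds for them when $|t|\le r/160$.

The function $\phi$ in Theorem 5.3 need not be bounded, even if $a$ is real analytic. Let $w_0\in(0,1)$ solve $w=r(1-w+w^2)$. Then $\beta_r\le-1$ on $(0,w_0]$, while $-1<\beta_r<0$ immediately to the right of $w_0$. The roots $w_1,w_2$ avoid $[0,w_0]$, so the same construction applies to
$$p(w)=\log(1-w_0/w)+\log(1-w_0w).$$
The values $p(w_j)$ have bounded imaginary parts, and the argument of (5.1) gives $\phi,\psi\in H^2$. Their real parts are bounded above, and $\operatorname{Re}p(w_1)\to-\infty$ as $w_1\downarrow w_0$. Hence $\phi$ is unbounded.

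## 7. Final remarks

Theorem 5.3 also settles the question for Hermitian quasi-Toeplitz matrices $A=T(a)+E$. Indeed,
$$\exp(tA)-T(\exp(ta))=tE+O(t^2).$$
This matrix is negative semidefinite for all small $t$ of both signs exactly when $E=0$ and $a$ satisfies (1.2).

If $\phi$ is bounded, the sufficient condition extends to other functions. In this case (3.8) gives $\|\xi_k\|\le(\|\phi\|_\infty+\alpha)^k\|\xi_0\|$. Let $f$ be a real power series with positive radius of convergence and $f''(0)>0$. By (3.4), the quadratic form of $Pf(ta)P-f(tT)$ equals $t^2\|\xi_0\|^2\big(\frac12f''(0)+O(t)\big)$, uniformly in $x$. Hence $f(tT(a))\le T(f(ta))$ for small $|t|$.

### 7.1. Conclusions

For bounded real symbols, we have determined when the correction of the exponential is negative semidefinite on a two-sided neighborhood of $t=0$, and when it is so on the whole real line.

We have not characterized the symbols for which (1.1) holds at one prescribed $t$, or only for small positive $t$. In the first case, Lemma 4.1 shows that $a$ satisfies a nontrivial analytic relation, but we do not know whether it must satisfy a quadratic one. In the second case, a quadratic equation is necessary by Theorem 4.5, and the exact restriction on its coefficients is open. It is also open whether the term $\|a\|_\infty$ can be removed from the lower bound in (1.3), with a different absolute constant.
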